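# Outlier Detection Under Interval Uncertainty in Many Dimensions: Approximation Algorithms and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector $x\in\mathbb R^q$ is usually called an outlier when its Mahalanobis distance from a reference sample $x_1,\dots,x_n$ exceeds a threshold $k_0$. If the sample is known only within error bounds, then $x$ is a *guaranteed* outlier when this holds for all compatible samples, and a *possible* outlier when it holds for at least one. We ask by what factor (the *margin*) a polynomial-time test must overstate the error bounds when the dimension $q$ is part of the input.

Suppose that $n>q$ and that all observations have the same error bounds. We prove that one convex quadratic program detects guaranteed outliers with margin $\sqrt{n/(n-q)}$, however much the intervals overlap. This is optimal: for data with $q\le\tau_0n$, where $\tau_0\le1-(1+k_0^2)^{-1/2}$ is fixed, every constant margin below $(1-\tau_0)^{-1/2}$ is NP-hard. For possible outliers and $k_0\ge1$, every constant margin below $\sqrt{(\pi/2)\ln(1+k_0^2)}$ is NP-hard, even if $n$ exceeds any fixed power of $q$, and we attain this margin up to an absolute constant factor.

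The algorithm for guaranteed outliers also covers unequal error bounds, provided that no $q$ observations dominate the uncertainty.

## 1 Introduction

**Outliers often involve several quantities.** A patient's height and weight can each be ordinary while their combination is not. To detect such cases, one applies the $k_0$-sigma rule to all linear combinations of the $q$ measured quantities.

Let $x_1,\dots,x_n\in\mathbb R^q$ describe normal situations. Let $E$ be their mean, and put $\sigma_u^2=\frac1n\sum_i(u\cdot(x_i-E))^2$. The *degree of outlierness* of a new vector $x$ is the least $r\in[0,\infty]$ such that
$$|u\cdot(x-E)|\le r\,\sigma_u\quad\text{for all }u\in\mathbb R^q,$$
with $r=\infty$ if no finite value works. When the covariance matrix is invertible, $r$ is the Mahalanobis distance. The vector $x$ is an outlier if $r>k_0$.

**Interval data.** Measurements provide only estimates $\widetilde x_{ij}$ and error bounds $\Delta_{ij}\ge0$. Call a sample *compatible at scale $\kappa$* if
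$$|x_{ij}-\widetilde x_{ij}|\le\kappa\,\Delta_{ij}\quad\text{for all }i,j.$$
Let $\underline r(\kappa)$ and $\overline r(\kappa)$ be the smallest and largest values of $r$ over these samples. Following Kreinovich, Longpré, Patangay, Ferson, and Ginzburg [14], we call $x$ a *guaranteed outlier* if $\underline r(1)>k_0$, and a *possible outlier* if $\overline r(1)>k_0$.

We speak of *one instrument* when $\Delta_{ij}$ does not depend on $i$. All inputs, including $k_0$, are rational.

**How to measure the quality of a test.** Error bounds are themselves rough, so little is lost if a test behaves as though they were slightly larger. Let $\kappa\ge1$.

- An algorithm *detects guaranteed outliers with margin $\kappa$* if it answers "no" whenever $\underline r(1)\le k_0$, and "yes" whenever $\underline r(\kappa)>k_0$.
- An algorithm *detects possible outliers with margin $\kappa$* if it answers "yes" whenever $\overline r(1)>k_0$, and "no" whenever $\overline r(\kappa)\le k_0$.

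The first never issues a false guarantee, and the second never misses a possible outlier. Margin 1 means exact detection. This way of measuring conservatism comes from robust optimization [2].

**Earlier results.** For $q=1$, it is shown in [14] that possible outliers can be detected in quadratic time. Detecting guaranteed outliers is NP-hard, but becomes feasible if certain narrowed intervals have bounded overlap. Later univariate work gave an exact algorithm that covers one instrument [6], a complexity analysis of the $t$-ratio [5], and an average-case analysis of the largest variance [17]. The multivariate method of [7] fits a probability model to the intervals, which is a different problem.

The closest work is by Hladík and Černý [11]. They study the largest and smallest residuals of regression with interval data, prove NP-hardness, and identify exactly solvable cases. Lemma 7.1 expresses our two problems in this form. We know of no earlier matching upper and lower bounds on their approximability.

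**What this paper adds.** For one instrument, we obtain the following picture.

- The best feasible margin for guaranteed outliers is $\sqrt{n/(n-q)}$, the familiar correction for degrees of freedom. Optimality holds, unless P = NP, for each fixed bound on $q/n$ up to $1-(1+k_0^2)^{-1/2}$ (Sections 2 and 3).
- For $k_0\ge1$, the best feasible margin for possible outliers has order $\sqrt{\ln(1+k_0^2)}$, again unless P = NP. It does not tend to 1 as $n/q$ grows (Section 4).

Thus, for large multivariate samples from one instrument, guaranteed outliers are the easier kind to detect. This reverses the order of difficulty found in [14] for general univariate data. Section 5 treats the degree of outlierness. Proofs are collected in Section 7.

## 2 How Can Guaranteed Outliers Be Found in Many Dimensions?

It is convenient to replace $r$ by $\Lambda=1/(1+r^2)$. Put
$$\Lambda_0=\frac1{1+k_0^2},\qquad \overline\Lambda(\kappa)=\frac1{1+\underline r(\kappa)^2},\qquad \underline\Lambda(\kappa)=\frac1{1+\overline r(\kappa)^2}.$$
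For $u\in\mathbb R^q$, let
$$d_i(u)=1-u\cdot(\widetilde x_i-x),\qquad w_i(u)=\sum_j\Delta_{ij}|u_j|,$$
and define
$$\widehat\Lambda(\kappa)=\min_u\frac1n\sum_{i=1}^n\bigl(|d_i(u)|+\kappa\,w_i(u)\bigr)^2.\tag{1}$$

The algorithm $\mathcal A_G$ has two steps.

- Compute $\widehat\Lambda(1)$. To do so, minimize $\frac1n\sum_i\rho_i^2$ over $(\rho,u,v)$, subject to $v_j\ge\pm u_j$ and $\rho_i\ge\pm d_i(u)+\sum_j\Delta_{ij}v_j$.
- Answer "yes" if $\widehat\Lambda(1)<\Lambda_0$, and "no" otherwise.

Its accuracy depends on the share of the uncertainty that $q$ observations can carry. Let $\tau\in[0,1]$ be any number such that
$$\sum_{i\in I}w_i(u)^2\le\tau\sum_{i=1}^nw_i(u)^2\quad\text{for all }u\text{ and all }I\text{ with }|I|\le q.\tag{2}$$

**Theorem 2.1.** *If (2) holds, then for every $\kappa>0$,*
$$\widehat\Lambda\bigl(\kappa\sqrt{1-\tau}\bigr)\le\overline\Lambda(\kappa)\le\widehat\Lambda(\kappa).$$

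**Theorem 2.2.** *The algorithm $\mathcal A_G$ runs in polynomial time. If (2) holds with $\tau<1$, it detects guaranteed outliers with margin $1/\sqrt{1-\tau}$. For one instrument and $n>q$, the margin is $\sqrt{n/(n-q)}$.*

*Comments.*

- Nothing is assumed about the midpoints or about overlaps. For one instrument with $n=1000$ and $q=20$, the margin is about $1.01$.
- If there are several instruments, each used at least $m>q$ times, one can take $\tau=q/m$. If the error bounds within each coordinate differ by a factor of at most $\omega$, one can take $\tau=\min(1,\omega^2q/n)$. The algorithm does not need to know $\tau$.
- Problem (1) is a standard robust least-squares problem [3, 8], and the right inequality of Theorem 2.1 is immediate. The contribution is the left inequality. It resembles duality-gap estimates of Shapley–Folkman type [1], but we derive it from a fixed-point theorem.

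## 3 Improving on This Margin Is NP-Hard

The lower bound also allows a factor $c$ of slack in the threshold.

**Theorem 3.1.** *Fix rational numbers $k_0>0$ and $0<\tau_0\le1-(1+k_0^2)^{-1/2}$. Fix $\kappa\ge1$ and $c\ge1$ with*
$$c\,\kappa^2<\frac1{1-\tau_0}.$$
*For data with $q\le\tau_0n$ and all $\Delta_{ij}=1$, it is NP-hard to distinguish*
$$\underline r(1)\le k_0\qquad\text{from}\qquad1+\underline r(\kappa)^2>c\,(1+k_0^2).$$

*Comments.*

- Take $c=1$. For one instrument and $q\le\tau_0n$, Theorems 2.2 and 3.1 show that a constant margin $\kappa$ is feasible exactly when $\kappa\ge(1-\tau_0)^{-1/2}$, unless P = NP.
- For $k_0=3$, the theorem covers every rational $\tau_0\in(0,0.68]$. Every rational $\tau_0\in(0,1)$ is covered once $k_0$ is large enough.

## 4 For Possible Outliers, Large Samples Do Not Help

For fixed $q$, possible outliers can be detected exactly. Formula (4) below splits into $2^q$ convex quadratic programs, one for each orthant, as in [11]. When $q$ grows, a substantial margin is unavoidable.

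**Theorem 4.1.** *Fix $k_0\ge1$, a positive integer $g$, and $\kappa$ with*
$$1\le\kappa<\sqrt{\tfrac\pi2\ln(1+k_0^2)}.$$
*For data from one instrument with $n\ge q^g$, it is NP-hard to distinguish $\overline r(1)=\infty$ from $\overline r(\kappa)\le k_0$.*

For $k_0=3$, this rules out the margin $1.9$ unless P = NP.

The following algorithm $\mathcal A_P$ attains the same order of growth. Write $t_+=\max(t,0)$. The integer $p$, specified in the proof, is polynomial in the input length.

- Consider the positive semidefinite matrices $U=(U_{jk})_{j,k=0}^q$ with $U_{00}=1$ and $\operatorname{tr}U\le2^p$. With $c_i=(1,\,x-\widetilde x_i)\in\mathbb R^{q+1}$, put
$$\eta_i=\sqrt{c_i^TUc_i},\qquad L=\sum_{j=1}^q\Delta_{1j}\sqrt{U_{jj}}.$$
- Compute $\Lambda^*=\min_U\frac1n\sum_i(\eta_i-L)_+^2$ with error at most $2^{-p-2}$.
- Answer "yes" if the computed value is below $\Lambda_0-2^{-p-1}$, and "no" otherwise.

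**Theorem 4.2.** *There is an absolute constant $C$ such that, for one instrument and $k_0\ge1$, the algorithm $\mathcal A_P$ runs in polynomial time and detects possible outliers with margin $C\sqrt{\ln(1+k_0^2)}$.*

*Comments.*

- The constant given by our proof is large. The theorem settles the order of growth and is not offered as a practical bound.
- Randomized rounding of semidefinite relaxations commonly loses a logarithm of the number of constraints [15]. Here the loss depends on neither $n$ nor $q$.

## 5 Estimating the Degree of Outlierness

One can also keep the error bounds fixed and approximate the degree itself. Define $\widehat r$ by $\widehat\Lambda(1)=1/(1+\widehat r^{\,2})$.

**Theorem 5.1.** *If (2) holds with $\tau<1$, then*
$$1+\widehat r^{\,2}\ \le\ 1+\underline r(1)^2\ \le\ \frac{1+\widehat r^{\,2}}{1-\tau}.$$
*For every rational $\tau_0\in(0,1)$, approximating $1+\underline r(1)^2$ within a constant factor below $1/(1-\tau_0)$ is NP-hard for data from one instrument with $q\le\tau_0n$.*

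*Comments.*

- By Theorem 4.1, approximating $\overline r(1)$ within any finite factor is NP-hard.
- Some condition on the error bounds is needed, even when $n$ is much larger than $q$. Add a coordinate in which $x$ and all old observations are exactly 0. Then add many exact observations equal to $x+e_{q+1}$, where $e_j$ denotes a standard basis vector. By (3) below, $n\Lambda$ does not change. Taking $\tau_0$ near 1 in Theorem 5.1, we see that for unrestricted error bounds every constant factor is NP-hard.

The proof of Theorem 2.1 does not construct a compatible sample. One can be constructed at the cost of squaring the factor.

**Theorem 5.2.** *For one instrument and $n>q$, one can find in polynomial time a sample, compatible at scale 1, whose degree $r$ satisfies*
$$1+r^2\le\Bigl(\frac n{n-q}\Bigr)^2\bigl(1+\underline r(1)^2\bigr).$$

## 6 Conclusions

For many observations from one instrument, the NP-hardness of detecting guaranteed outliers costs very little. A convex program solves the problem up to the factor $\sqrt{n/(n-q)}$ in the error bounds. In the range of Theorem 3.1, no feasible algorithm does better unless P = NP. For possible outliers with $k_0\ge1$, the corresponding factor has order $\sqrt{\ln(1+k_0^2)}$, and collecting more data does not remove it.

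We leave open the best margin for guaranteed outliers when $q/n>1-(1+k_0^2)^{-1/2}$. We also leave open the best constant in Theorem 4.2 and the extension of that theorem to general error bounds.

## 7 Proofs

Shift the data so that $x=0$. We write a sample as the $n\times q$ matrix $X$ with rows $x_i$. The symbol $\mathbf 1$ denotes the all-ones vector, and $\|\cdot\|$ the Euclidean norm.

**Lemma 7.1.** *With the convention $0/0=0$,*
$$n\Lambda(X)=\min_u\|\mathbf 1-Xu\|^2=\max_{y:\,X^Ty=0}\frac{(\sum_iy_i)^2}{\|y\|^2}.\tag{3}$$
*Furthermore,*
$$\underline\Lambda(\kappa)=\min_uh_\kappa(u),\qquad h_\kappa(u)=\frac1n\sum_i\bigl(|d_i(u)|-\kappa w_i(u)\bigr)_+^2,\tag{4}$$
$$\overline\Lambda(\kappa)=\max\Bigl\{\frac{(\sum_iy_i)^2}{n\|y\|^2}:\ \Bigl|\sum_iy_i\widetilde x_{ij}\Bigr|\le\kappa\sum_i\Delta_{ij}|y_i|\ \text{ for all }j\Bigr\}.\tag{5}$$

**Proof.** Fix $u$ and put $m=u\cdot E$. Then
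$$\tfrac1n\|\mathbf 1-tXu\|^2=(1-tm)^2+t^2\sigma_u^2.$$
The minimum over $t$ is $\sigma_u^2/(\sigma_u^2+m^2)$ if $m\ne0$, and 1 if $m=0$. Minimizing over $u$ gives $1/(1+r^2)$. Both optimization problems in (3) compute the squared distance from $\mathbf 1$ to the column space of $X$. This proves (3).

As $x_i$ ranges over its box, $1-u\cdot x_i$ ranges over the interval with center $d_i(u)$ and radius $\kappa w_i(u)$. Minimizing first over $X$ therefore gives (4). The minimum is attained, since on each orthant it is the value of a convex quadratic program that is bounded below.

Similarly, $(X^Ty)_j$ ranges over the interval with center $\sum_iy_i\widetilde x_{ij}$ and radius $\kappa\sum_i\Delta_{ij}|y_i|$, independently for different $j$. This is the Oettli–Prager argument [16], and with (3) it gives (5). ∎

**Proof of Theorem 2.1.** For each compatible $X$ and each $u$, we have $|1-u\cdot x_i|\le|d_i(u)|+\kappa w_i(u)$. Together with (3), this gives the right inequality.

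For the left inequality, put $\theta=\sqrt{1-\tau}$. Let $B_i$ be the $i$-th box at scale $\kappa$, and let $\mathcal X=B_1\times\dots\times B_n$.

Call $b\in\mathbb R^n$ *generic* if, for every $u$, at most $q$ of the numbers $b_i-u\cdot\widetilde x_i$ vanish. Each set of $q+1$ indices excludes only a proper subspace of vectors $b$, so generic vectors are dense.

Fix a generic $b$ and $\varepsilon>0$, and put
$$F_{b,\varepsilon}(X)=\min_u\bigl(\|b-Xu\|^2+\varepsilon\|u\|^2\bigr).$$
The minimizer $u(X)=(X^TX+\varepsilon I)^{-1}X^Tb$ is continuous in $X$. Define
$$\Gamma(X)=\prod_{i=1}^n\operatorname{conv}\Bigl(\operatorname*{argmax}_{\xi\in B_i}\,|b_i-u(X)\cdot\xi|\Bigr)\subseteq\mathcal X.$$
These sets are nonempty, compact, and convex. The correspondence $\Gamma$ has a closed graph, by continuity and Carathéodory's theorem. Kakutani's fixed-point theorem gives a sample $X\in\Gamma(X)$.

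For this sample write $u=u(X)$, $f_i=b_i-u\cdot\widetilde x_i$, and $w_i=w_i(u)$. Suppose $f_i\ne0$. Then the largest absolute value in $[f_i-\kappa w_i,\,f_i+\kappa w_i]$ is attained at just one point. The $i$-th argmax is therefore a face of $B_i$, so it is already convex. Hence
$$|b_i-u\cdot x_i|=|f_i|+\kappa w_i.$$
At most $q$ indices have $f_i=0$. By (2),
$$F_{b,\varepsilon}(X)\ \ge\sum_{i:f_i\ne0}(|f_i|+\kappa w_i)^2\ \ge\ \sum_i\bigl(f_i^2+2\kappa|f_i|w_i+\theta^2\kappa^2w_i^2\bigr)\ \ge\ \sum_i(|f_i|+\theta\kappa w_i)^2.$$
Since $f_i-d_i(u)=b_i-1$, the triangle inequality gives
$$\sqrt{F_{b,\varepsilon}(X)}\ge\sqrt{n\widehat\Lambda(\theta\kappa)}-\|b-\mathbf 1\|.$$

Now let $b\to\mathbf 1$ through generic vectors. The set $\mathcal X$ is compact, and $F_{b,\varepsilon}(X)$ is continuous in $(b,X)$. So the compact set
$$\mathcal X_\varepsilon=\{X\in\mathcal X:F_{\mathbf 1,\varepsilon}(X)\ge n\widehat\Lambda(\theta\kappa)\}$$
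is nonempty. These sets shrink as $\varepsilon\downarrow0$, so they have a common point $X$. This point satisfies $\|\mathbf 1-Xu\|^2\ge n\widehat\Lambda(\theta\kappa)$ for every $u$. By (3), $\overline\Lambda(\kappa)\ge\widehat\Lambda(\theta\kappa)$. ∎

**Proof of Theorem 2.2.** Rational convex quadratic programs can be solved exactly in polynomial time [13]. Applying Theorem 2.1 at scales 1 and $1/\theta$ gives
$$\overline\Lambda(1)\le\widehat\Lambda(1)\le\overline\Lambda(1/\theta).$$
So the answer is "no" if $\underline r(1)\le k_0$, and "yes" if $\underline r(1/\theta)>k_0$. For one instrument, all $w_i(u)$ coincide, and (2) holds with $\tau=q/n$. ∎

**The source of hardness.** We use the following theorem of Guruswami, Raghavendra, Saket, and Wu [10], in the form used in [4].

A *label cover* instance consists of a regular graph with vertex set $V$, together with a map $\pi_{e,v}:[R]\to[R']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling of $V$ by elements of $[R]$ satisfies an edge if the labels of its two endpoints have the same image.

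**Smooth Label Cover Theorem.** *For every $\zeta>0$ there is an integer $t$ such that, for every $\gamma>0$, there are $R,R'$ for which it is NP-hard to distinguish fully satisfiable instances from instances in which no labeling satisfies a fraction $\zeta$ of the edges. The instances can be required to have the following properties.*

- *Every set $\pi_{e,v}^{-1}(j)$ has at most $t$ elements.*
- *For each $v$ and each pair of distinct labels, at most a fraction $\gamma$ of the edges $e$ at $v$ give these labels the same image under $\pi_{e,v}$.*
- *For each $\delta>0$, every set of at least $\delta|V|$ vertices spans at least a fraction $\delta^2/2$ of the edges.*

For $z\in\mathbb R^N$, let $\langle z\rangle$ be the average of its coordinates. Products and absolute values inside these brackets are taken coordinatewise.

**Lemma 7.2.** *Fix $K\ge1$ and $D>e^{2K^2/\pi}$. Given a rational basis of a subspace $H\subseteq\mathbb R^N$, it is NP-hard to distinguish the following cases.*

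- **(Y)** *$H$ contains a vector $z\in\{-1,1\}^N$ with $\langle z\rangle=0$.*
- **(N)** *For every $z\in H$ there is a vector $y\ge0$ with $\langle y\rangle=1$, $\langle y^2\rangle\le D$, and $\langle yz\rangle\ge K\langle|z|\rangle$.*

*In case (N), in particular, $\langle|z|\rangle\le\|z\|_\infty/K$ for all $z\in H$.*

**Proof.** The subspace and the decoding in Step 1 are those of Briët, Regev, and Saket [4]. We include the argument for completeness.

Choose $K'>K$ and $\ell>K'\sqrt{2/\pi}$ with $e^{\ell^2}<D$. Let $\delta>0$ be small, depending only on these constants. Choose $\zeta<\delta^{10}/64$, which determines $t$. Then choose $\gamma$ with $\gamma\,(16t^2/\delta^4)^2\le\delta^2/4$.

Given a label cover instance, consider the families $a_v\in\mathbb R^R$, $v\in V$, that satisfy
$$\sum_{i\in\pi_{e,v}^{-1}(j)}a_v(i)=\sum_{i\in\pi_{e,v'}^{-1}(j)}a_{v'}(i)\quad\text{for every edge }e=vv'\text{ and every }j.\tag{6}$$
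Let $N=2^R|V|$, and let $H$ consist of the corresponding vectors
$$z(v,\epsilon)=\epsilon\cdot a_v,\qquad v\in V,\quad\epsilon\in\{-1,1\}^R.$$
If a labeling satisfies all edges, take $a_v$ to be the standard basis vector of the label of $v$. This gives (Y). From now on, assume that no labeling satisfies a fraction $\zeta$ of the edges.

*Step 1. For every solution of (6), the set*
$$V_0=\{v:\|a_v\|_\infty\ge\delta,\ \|a_v\|\le1/\delta\}$$
*has fewer than $\delta|V|$ elements.*

Suppose otherwise. For $v\in V_0$ put
$$A_v=\{i:|a_v(i)|\ge\delta/2\},\qquad A'_v=\{i:|a_v(i)|\ge\delta/(4t)\}.$$
Then $1\le|A_v|\le4/\delta^4$ and $|A'_v|\le16t^2/\delta^4$. Call an edge $e$ *good* if each of its endpoints $v$ lies in $V_0$ and $\pi_{e,v}$ is injective on $A'_v$. The fraction of good edges is at least
$$\delta^2/2-\gamma\,(16t^2/\delta^4)^2\ge\delta^2/4.$$

Let $e=vv'$ be good. Choose $i$ with $|a_v(i)|\ge\delta$, and put $j=\pi_{e,v}(i)$. The other terms on the left of (6) total at most $\delta/4$ in absolute value. So both sides have absolute value at least $3\delta/4$. On the right, at most one label lies in $A'_{v'}$, and the remaining terms total at most $\delta/4$. Hence some label in $A_{v'}$ maps to $j$.

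Label each $v\in V_0$ independently and uniformly from $A_v$, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least $(\delta^2/4)(\delta^4/4)^2>\zeta$, a contradiction.

*Step 2. Construction of $y$.*

For $z=0$, take $y=\mathbf 1$. Otherwise scale $z$ so that $\langle|z|\rangle=1$. Write $s_v=\|a_v\|$ and $Z_v=\epsilon\cdot a_v$, where $\epsilon$ is uniformly random.

Khintchine's inequality gives $s_v\le2\,\mathsf E|Z_v|$. So at most a fraction $2\delta$ of the vertices have $s_v>1/\delta$. By Step 1, at most a fraction $3\delta$ have $\|a_v\|_\infty\ge\delta$. Define $y(v,\cdot)$ as follows.

- If $\|a_v\|_\infty\ge\delta$, put $y=2K'$ where $Z_v>0$, and $y=0$ elsewhere. By symmetry, $\mathsf E\,yZ_v=K'\mathsf E|Z_v|$.
- If $\|a_v\|_\infty<\delta$ and $s_v<\sqrt\delta$, put $y=1$. Then $\mathsf E\,yZ_v=0\ge K'(\mathsf E|Z_v|-\sqrt\delta)$.
- Otherwise, put $y=\prod_i\bigl(1+\ell\,\epsilon_ia_v(i)/s_v\bigr)$.

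In the third case $|a_v(i)|/s_v\le\sqrt\delta$ for all $i$, so $y\ge0$ when $\delta$ is small. Direct expansion gives
$$\mathsf Ey=1,\qquad\mathsf Ey^2\le e^{\ell^2},\qquad\mathsf E\,yZ_v=\ell s_v.$$
The variables $Z_v/s_v$ have second moment 1. Lindeberg's central limit theorem therefore gives $\mathsf E|Z_v|/s_v\to\sqrt{2/\pi}$ as $\delta\to0$, uniformly in $R$ and in such $a_v$. So $\mathsf E\,yZ_v\ge K'\mathsf E|Z_v|$ when $\delta$ is small.

Averaging over $v$, we obtain
$$|\langle y\rangle-1|\le6K'\delta,\qquad\langle y^2\rangle\le e^{\ell^2}+12K'^2\delta,\qquad\langle yz\rangle\ge K'(1-\sqrt\delta).$$
For small enough $\delta$, the vector $y/\langle y\rangle$ meets the requirements of (N). ∎

**Proof of Theorem 3.1.** Let $K>3\kappa$ and $M$ be large fixed integers. Take an instance $H\subseteq\mathbb R^N$ of Lemma 7.2 for this $K$ and any admissible $D$. Put
$$m=MN,\qquad q=m+N+1,\qquad n=\lceil q/\tau_0\rceil.$$
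Let $H'=\{(z,\dots,z):z\in H\}\subseteq\mathbb R^m$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $H'$. It is rational and computable in polynomial time.

Let $b$ be the least integer with $b\ge n\sqrt{\Lambda_0}$ and $b\equiv n-m\pmod2$. By assumption $\sqrt{\Lambda_0}\le1-\tau_0$, so $b\le n-m$.

For $y\in\mathbb R^n$, let $y'$ denote its first $m$ coordinates. Choose the $q$ columns of the midpoint matrix so that the linear forms $\sum_iy_i\widetilde x_{ij}$ are
$$\frac nb\sum_{i=1}^ny_i,\qquad ny_j\quad(1\le j\le N),\qquad nK(\Pi y')_j\quad(1\le j\le m).$$
Take $x=0$ and all $\Delta_{ij}=1$. The constraints in (5) then say that each of these forms has absolute value at most $\kappa\|y\|_1$.

*Case (Y).* Let $y'$ consist of $M$ copies of the given sign vector. Choose the other $n-m$ coordinates of $y$ in $\{-1,1\}$ with sum $b$. Then $\|y\|_1=\|y\|^2=n$, and all constraints hold at scale 1. Hence $\overline\Lambda(1)\ge b^2/n^2\ge\Lambda_0$, that is, $\underline r(1)\le k_0$.

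*Case (N).* Let $y\ne0$ satisfy the constraints at scale $\kappa$, and normalize it so that $\|y\|_1=n$. Then
$$\Bigl|\sum_iy_i\Bigr|\le\kappa b,\qquad|y_j|\le\kappa\quad(j\le N),\qquad\|\Pi y'\|_\infty\le\kappa/K.$$
Write $y'-\Pi y'=(z,\dots,z)$ with $z\in H$. The first block shows that $\|z\|_\infty\le2\kappa$, so $\langle|z|\rangle\le2\kappa/K$. Therefore $\|y'\|_1\le3\kappa n/K$.

The last $n-m$ coordinates of $y$ thus have total absolute value at least $n(1-3\kappa/K)$. By the Cauchy–Schwarz inequality,
$$\|y\|^2\ge\frac{n^2(1-3\kappa/K)^2}{n-m}.$$
Now (5) gives
$$\overline\Lambda(\kappa)\le\frac{\kappa^2(b/n)^2(1-m/n)}{(1-3\kappa/K)^2}.$$
As $K,M\to\infty$, the right side tends to $\kappa^2\Lambda_0(1-\tau_0)$, uniformly in $N$. This limit is below $\Lambda_0/c$. So for suitable constants $K$ and $M$ we have $1+\underline r(\kappa)^2>c\,(1+k_0^2)$. ∎

**Proof of Theorem 4.1.** By the assumption on $\kappa$, we can choose a rational $K>\kappa$ and a number $D$ with
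$$e^{2K^2/\pi}<D<1+k_0^2.$$
Fix an integer $M$ so large that
$$\Bigl(1-\frac1M\Bigr)K\ge\Bigl(1+\frac1M\Bigr)\kappa,\qquad\frac{M+2}M\,D+\frac{M+2}{M^2}\le1+k_0^2.\tag{7}$$
Take an instance $H\subseteq\mathbb R^N$ of Lemma 7.2. Let $\Pi$ be the orthogonal projection onto $H^\perp$, and put $B=M(K+N)$.

Set $q=N$, $x=0$, and $n=(M+2)N$. For each $j\le N$, use $M$ midpoints equal to $-e_j$, together with the two midpoints $\pm B\,\Pi e_j$. Let every error bound be $(1+1/M)/N$. Then all the functions $w_i$ equal
$$w(u)=(1+1/M)\langle|u|\rangle.$$

*Case (Y).* Take $u=Mz$, where $z$ is the given sign vector. Then $|d_i(u)|\le M+1=w(u)$ for all $i$. By (4), $\overline r(1)=\infty$.

*Case (N).* Fix $u$. Put $\xi=\Pi u$ and $z=u-\xi\in H$, and let $y$ be the vector given by (N). Define probabilities $P_i$ on the observations:

- give each copy of $-e_j$ the probability $(1-1/M)\,y_j/(MN)$;
- in each pair $\pm B\,\Pi e_j$, give probability $1/(MN)$ to a member whose inner product with $u$ is $-B|\xi_j|$, and probability 0 to the other.

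Since $0\le y_j\le N$,
$$\langle yu\rangle\ge K\langle|z|\rangle-N\langle|\xi|\rangle\ge K\langle|u|\rangle-(K+N)\langle|\xi|\rangle.$$
By the choice of $B$ and the first inequality in (7),
$$-\sum_iP_i\,u\cdot\widetilde x_i=\Bigl(1-\frac1M\Bigr)\langle yu\rangle+\frac BM\langle|\xi|\rangle\ge\kappa\,w(u).$$
Consequently,
$$\sum_iP_i\bigl(|d_i(u)|-\kappa w(u)\bigr)_+\ge\sum_iP_i\bigl(d_i(u)-\kappa w(u)\bigr)\ge1.$$
The second inequality in (7) gives $n\sum_iP_i^2\le1+k_0^2$. The Cauchy–Schwarz inequality now yields $h_\kappa(u)\ge\Lambda_0$. Since $u$ was arbitrary, $\overline r(\kappa)\le k_0$.

Repeating the whole list of observations changes none of the functions $h_\kappa$. So we can also arrange that $n\ge q^g$. ∎

**Proof of Theorem 4.2.** Write $w$ for the common function $w_i$.

*Running time and the answer "yes".* On each orthant, minimizing $h_1$ is a rational convex quadratic program. So $h_1$ has a rational minimizer of polynomial bit length [13]. We can therefore choose a polynomially bounded $p$ with two properties:

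- this minimizer satisfies $1+\|u\|^2\le2^p$;
- if $\underline\Lambda(1)<\Lambda_0$, then $\underline\Lambda(1)\le\Lambda_0-2^{-p}$.

Taking $U=(1,u)(1,u)^T$ shows that $\Lambda^*\le\underline\Lambda(1)$. Hence the algorithm answers "yes" for every possible outlier.

The quantity $\eta_i^2$ is linear in $U$, and $L^2=\sum_{j,k}\Delta_{1j}\Delta_{1k}\sqrt{U_{jj}U_{kk}}$ is concave in $U$. Moreover,
$$(\eta_i-L)_+^2=\sup_{0\le t<1}\Bigl(t\,\eta_i^2-\frac t{1-t}\,L^2\Bigr).$$
So the objective is convex. Its domain is a bounded convex set with an explicit interior ball in the hyperplane $U_{00}=1$. The ellipsoid method [9] reaches the required accuracy in polynomial time.

An answer "yes" implies $\Lambda^*<\Lambda_0$. It remains to show that this inequality implies $\underline\Lambda(\kappa)<\Lambda_0$ for
$$\kappa=3000(a+1),\qquad a=\max\Bigl(500,\ \sqrt{32\ln(8/\Lambda_0)}\Bigr).$$
For $k_0\ge1$, this $\kappa$ is at most $C\sqrt{\ln(1+k_0^2)}$.

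Let $U$ be optimal, and let $u$ be a Gaussian vector, not necessarily centered, with $\mathsf E(1,u)(1,u)^T=U$. Then $\mathsf E\,d_i(u)^2=\eta_i^2$. If $L=0$, then $\mathsf Eh_\kappa(u)\le\Lambda^*$ and we are done. Assume that $L>0$.

*Step 1. The event $S=\{w(u)<L/3000\}$ has probability at most $1/375$.*

A nondegenerate Gaussian variable with second moment 1 has density at most 1 on $[-1/3,1/3]$. This is clear if its standard deviation is at least $1/2$. Otherwise its mean is at distance at least $1/2$ from that interval, and the density there is at most $2/\sqrt{2\pi e}$.

So each event $|u_j|<\sqrt{U_{jj}}/1500$ has probability at most $1/750$; for constant $u_j$ it is empty. Give the index $j$ the weight $\Delta_{1j}\sqrt{U_{jj}}$. On $S$, the indices for which this event occurs carry more than half of the total weight $L$. Markov's inequality completes the step.

*Step 2. We remove $S$ without changing the first two moments.*

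Every polynomial $Q$ of degree at most 2 in Gaussian variables satisfies $\|Q\|_{L^4}\le3\|Q\|_{L^2}$, by hypercontractivity [12]. Hölder's inequality then gives $\|Q\|_{L^2}\le9\|Q\|_{L^1}$. Hence
$$\mathsf E|Q|1_S\le\frac9{\sqrt{375}}\,\mathsf E|Q|\le\frac12\,\mathsf E|Q|,\qquad\text{and so}\qquad|\mathsf E\,Q1_S|\le\mathsf E|Q|1_{S^c}.$$
By the Hahn–Banach theorem in $L^1(S^c)$, there is a function $\psi$ with $|\psi|\le1$ such that $\mathsf E\,Q\psi1_{S^c}=\mathsf E\,Q1_S$ for all such $Q$.

Let $\mathsf E'$ denote expectation under the density $(1+\psi)1_{S^c}$. This density lies between 0 and 2 and vanishes on $S$. It satisfies $\mathsf E'Q=\mathsf EQ$ for every $Q$ of degree at most 2, including $Q=1$.

*Step 3. For every $i$,*
$$\mathsf E'\bigl(|d_i(u)|-aL\bigr)_+^2\le(\eta_i-L)_+^2+\Lambda_0L^2.\tag{8}$$

Put $Y=d_i(u)/L$ and $\eta=\eta_i/L$. We may assume that $\eta>0$. Under the original law, $|Y|\le\eta(1+|G|)$ for a standard normal variable $G$. Also $\mathsf E(|G|-s)_+^2\le e^{-s^2/2}$ for $s\ge0$. Thus, whenever $\eta\le a/2$,
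$$\mathsf E'(|Y|-a)_+^2\le2\eta^2e^{-a^2/(8\eta^2)}.$$
If $\eta\le2$, this is at most $8e^{-a^2/32}\le\Lambda_0$. If $2\le\eta\le a/5$, it is at most $\eta^2/4\le(\eta-1)^2$.

Now suppose that $\eta\ge a/5$. We have $\mathsf E'Y^2=\eta^2$ and $\mathsf E'Y^4\le6\eta^4$. By the Paley–Zygmund inequality, $|Y|\ge\eta/2$ with probability at least $3/32$ under the new law. Since
$$Y^2-(|Y|-a)_+^2\ge|Y|\min(|Y|,a),$$
we get
$$\mathsf E'(|Y|-a)_+^2\le\eta^2-\frac3{32}\cdot\frac\eta2\cdot\frac a{10}\le\eta^2-2\eta\le(\eta-1)^2.$$
This proves (8) in all cases.

*Step 4. Rescaling absorbs the additive error.*

Averaging (8) over $i$, we find a vector $u$ with $w(u)\ge L/3000$ and
$$\frac1n\sum_i\bigl(|d_i(u)|-aL\bigr)_+^2<\Lambda_0(1+L^2).$$
Put $u'=u/(1+L)$. Then
$$d_i(u')=\frac{d_i(u)+L}{1+L},\qquad\kappa\,w(u')\ge\frac{(a+1)L}{1+L}.$$
Therefore
$$h_\kappa(u')<\Lambda_0\,\frac{1+L^2}{(1+L)^2}\le\Lambda_0.$$
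By (4), $\overline r(\kappa)>k_0$. ∎

**Proof of Theorem 5.1.** For $0\le\theta\le1$, formula (1) gives
$$\widehat\Lambda(\theta)\ge\theta^2\,\widehat\Lambda(1).\tag{9}$$
With Theorem 2.1, this yields $(1-\tau)\widehat\Lambda(1)\le\overline\Lambda(1)\le\widehat\Lambda(1)$, which is the stated enclosure. For the lower bound, apply Theorem 3.1 with $\kappa=1$ and a sufficiently large $k_0$. ∎

**Proof of Theorem 5.2.** Put $\theta=1-q/n$, and compute a minimizer $u$ of (1) at scale $\theta$. Let $\rho_i=|d_i(u)|+\theta w(u)$ and $T=\sum_i\rho_i$. If $T=0$, then $\overline\Lambda(1)=0$ by (9) and Theorem 2.1, so any sample will do.

Otherwise, the subgradient condition at $u$ gives $y\in\mathbb R^n$ and $s\in\mathbb R^q$ such that
$$|y_i|\le\rho_i,\qquad y_id_i(u)=\rho_i|d_i(u)|,$$
$$|s_j|\le\Delta_{1j},\qquad s\cdot u=w(u),\qquad\sum_iy_i\widetilde x_i=\theta Ts.$$
Find such a pair by linear programming. Keeping $s$ fixed, replace $y$ by a vertex of the resulting polytope.

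At a vertex, at most $q$ indices have $|y_i|<\rho_i$. These indices have $d_i(u)=0$, so their values $\rho_i$ are the smallest ones. Hence $\|y\|_1\ge\theta T$. The sample
$$x_i=\widetilde x_i-\operatorname{sign}(y_i)\,\frac{\theta T}{\|y\|_1}\,s$$
is therefore compatible at scale 1, and it satisfies $X^Ty=0$. Finally,
$$\sum_iy_i=\sum_iy_id_i(u)+u\cdot\sum_iy_i\widetilde x_i=\sum_i\rho_i|d_i(u)|+\theta Tw(u)=\sum_i\rho_i^2\ge\|y\|^2.$$
By (3), (9), and Theorem 2.1,
$$\Lambda(X)\ge\frac1n\sum_i\rho_i^2=\widehat\Lambda(\theta)\ge\theta^2\,\overline\Lambda(1).\qquad∎$$
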